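# A Universal Branching Sequence for Clause Learning on Equality-Free Descriptions with Binary Predicates

Claude

*Autonomous unpublished manuscript*

## Abstract

A clause learning solver with restarts can match any resolution proof if it is told where to branch, but finding short resolution proofs is NP-hard. Beame, Kautz and Sabharwal proposed to derive the branching decisions from a high level description of the problem, and did so by hand for two families of formulas. We show that for a broad class of descriptions this can be done once and for all. A description here is a set of first-order clauses without equality, whose predicates have at most two arguments. Function symbols may have any arity, and are encoded as total relations when the clauses are grounded over $n$ elements.

We give an explicit branching sequence with restarts that depends only on $n$ and the signature. If the ground formulas have resolution refutations of size $n^c$ for infinitely many $n$, then every solver that follows the sequence, learns asserting clauses and keeps them refutes the formulas for all $n$ in $O(n^{\kappa c})$ decisions. The constant $\kappa$ depends only on the signature, and nothing is assumed about the width, shape or uniformity of the refutations. We also prove a lower bound of $2^{n^{\Omega(1)}}$ in general resolution for every such description that has a model whose predicates do not contain arbitrarily large half graphs.

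## 1. Introduction

Much more is known about the proofs that clause learning solvers can produce than about how to make them produce those proofs. Beame, Kautz, and Sabharwal (2004) raised both questions. The first has a good answer: with restarts and suitable decisions, clause learning polynomially simulates general resolution (Pipatsrisawat & Darwiche, 2011).

For the second, Beame et al. observed that most formulas are generated from a compact description. They suggested using that description to generate a *branching sequence* as well, that is, a list of decisions for the solver to follow. They designed a generator for pebbling formulas and an approximate sequence for the ordering formulas $GT_n$. Each rests on an understanding of the particular family, and it remained unclear whether the approach could be made automatic.

Later work has mostly given reasons for doubt. For arbitrary formulas, finding a refutation polynomially close to the shortest is NP-hard (Atserias & Müller, 2020). The main general guarantee for clause learning covers refutations of bounded width (Atserias, Fichte, & Thurley, 2011). Short refutations can be made somewhat narrow (Ben-Sasson & Wigderson, 2001), but this does not help with $GT_n$. That family has refutations of size $O(n^3)$ (Stålmarck, 1996), yet needs width $\Omega(n)$ even after its long clauses are split (Bonet & Galesi, 2001). Individual families can still be analyzed, as in the recent separation of a deterministic solver from DPLL by Samar, Vinyals, and Ganesh (2026).

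This paper makes the approach automatic for a whole language of descriptions. The language consists of first-order clauses with no equality, with unary and binary predicates, and with arbitrary function symbols. After Skolemization it includes every equality-free first-order statement about colored directed graphs, the ordering principle among them.

Our main result, Theorem 3, is that one explicit branching sequence with restarts works for all descriptions over a given signature. Whenever a description has resolution refutations of polynomial size, a solver that follows the sequence, uses an asserting scheme such as 1UIP, and deletes no clauses runs in polynomial time. The exponent in its number of decisions is optimal up to a factor that depends only on the signature. The generator does not read the axioms. It only needs to know which variable stands for which atom.

We also give a condition under which no sequence can succeed. Riis (2001) proved that a first-order sentence without finite models has polynomial size tree-like refutations if it has no infinite model, and needs exponential size otherwise. Krajíček (2004) studied the possibility of such criteria for stronger systems. For general resolution, Dantchev and Riis (2003) extended the lower bound to *relativized* sentences, allowing equality and any arity. Relativization, however, makes even the ordering principle hard (Dantchev & Martin, 2014), so it removes the advantage of learning that we want to understand. Dantchev and Martin (2012) gave upper bounds in RES($k$) for sentences that suitably interpret the ordering principle.

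Theorem 2 shows that, for our descriptions and without relativization, order is necessary. If a description has even one model in which no predicate orders arbitrarily long sequences, then its refutations have size $2^{n^{\Omega(1)}}$.

Both results follow from one lower bound, Theorem 1. Since there is no equality, elements of the domain can be merged. We merge them at random into groups of very different sizes. Afterwards, apart from a few exceptional groups, whatever a clause of a short refutation says about a small group it also says about every much larger one. Arbitrary wide clauses then behave like the clauses in Stålmarck's refutation, which speak about initial segments of the domain. Clauses of that kind are few enough to be enumerated.

## 2. Preliminaries

We write $[n]$ for $\{1,\dots,n\}$.

### 2.1 Resolution

The resolution rule derives $A\vee B$ from $A\vee x$ and $B\vee\neg x$. A refutation of a CNF formula $F$ derives the empty clause, and its size is its number of clauses. We denote the least size by $\mathcal C_{\mathsf{RES}}(F)$, which is infinite if $F$ is satisfiable.

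### 2.2 Clause Learning and Branching Sequences

A *branching sequence* is a list of literals and restart marks. Beame et al. call this an extended branching sequence.

A *solver* applies unit propagation to its known clauses until nothing changes, and then reads the next entry of the sequence. It skips a literal whose variable is assigned, and otherwise opens a new decision level by setting the literal to false. At a restart mark it returns to level zero.

On a conflict above level zero, the solver learns an *asserting clause* and backtracks at least one level. An asserting clause is derivable from the known clauses, is false under the current assignment, and has exactly one literal assigned at the current level. The 1UIP and decision schemes both learn such clauses. Learned clauses are never deleted.

The solver stops on a conflict at level zero, or on finding a satisfying assignment. The number of conflicts exceeds the number of decisions by at most one.

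### 2.3 Descriptions and Their Formulas

A *signature* consists of $v\ge1$ binary *predicates* $R$ and $v'$ *graph symbols* $S$. Each graph symbol has between $1$ and $k$ arguments, where $k\ge2$. We read $S(\bar x,y)$ as saying that $y$ is a value of a function at $\bar x$. A unary predicate can be written as $R(x,x)$. Unless stated otherwise, constants depend only on the signature.

**Definition 1.** A *description* $\varphi$ is a finite set of universally quantified clauses, called *axioms*, whose literals have the forms $R(x,y)$, $\neg R(x,y)$ and $\neg S(\bar x,y)$. Variables may be repeated. A *model* of $\varphi$ is a nonempty structure that satisfies the axioms and, for each $S$, the sentence $\forall\bar x\exists y\,S(\bar x,y)$.

Clauses with function symbols take this form after the usual flattening (see, *e.g.*, Claessen & Sörensson, 2003). A term $f(\bar x)$ is replaced by a new variable $y$, and the literal $\neg S_f(\bar x,y)$ is added.

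**Definition 2.** The formula $F_n(\varphi)$, or simply $F_n$, has a variable for each atom with arguments in $[n]$. Its clauses are all instances of the axioms over $[n]$, together with the *totality clauses* $\bigvee_{j\in[n]}S(\bar\imath,j)$.

This is the usual encoding by Skolem relations, with no clauses saying that values are unique. If $F_m$ is satisfiable, then so is $F_n$ for every $n\ge m$, since elements can be duplicated. We call the arguments of a propositional literal its *names*.

The ordering principle has the axioms
$$\neg R(x,x),\qquad \neg R(x,y)\vee\neg R(y,z)\vee R(x,z),\qquad \neg S(x,y)\vee R(x,y).$$
Resolving away the variables $S(i,j)$ and $R(i,i)$ gives $GT_n$.

## 3. A Formal Framework for Studying Descriptions

This section introduces an adversary for descriptions and a way of simplifying the clauses of a short refutation.

### 3.1 Defenses

A *neighborhood* of an element $a$ is a pair $X=(a,\psi)$, where $\psi(x,y)$ is one of the $4v$ formulas $\pm R(x,y)$ and $\pm R(y,x)$. In a structure containing $a$, we write $y\in X$ if $\psi(a,y)$ holds. The complement of a neighborhood is again a neighborhood.

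**Definition 3.** A *state* with $L$ levels is a triple $(\mathfrak B,H,P)$, where:

- $\mathfrak B$ is a finite structure, with universe $B$, that satisfies the axioms. Its graph symbols need not be total.
- $H\subseteq B$ is a nonempty set of *held* elements.
- $P\subseteq B\times[L]$ is a set of *marks*.

The mark $(y,s)$ has *level* $s$, and a neighborhood contains it if it contains $y$. Every element of $B$ must be held or marked.

**Definition 4.** A state $(\mathfrak B',H',P')$ *extends* $(\mathfrak B,H,P)$ *by* $y$ if $H'=H\cup\{y\}$, $P\subseteq P'$, the predicates are unchanged on $B$, and true graph atoms remain true. In addition, every neighborhood $X$ of an element of $H$ must satisfy:

- **(X1)** If $X$ has a member in $\mathfrak B'$, then it contains a mark of $P$.
- **(X2)** If $X$ contains a mark of $P'\setminus P$ of level $s$, then it contains a mark of $P$ of level less than $s$.

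**Definition 5.** An $(L,w,z)$-*defense* of $\varphi$, for positive integers $L,w,z$, is a nonempty set $\mathcal D$ of states with $L$ levels, at most $w$ held elements and at most $z$ marks. Each $(\mathfrak B,H,P)\in\mathcal D$ must satisfy:

- **(D1)** For every nonempty $H'\subseteq H$, there is $(\mathfrak B',H',P')\in\mathcal D$ with $P'\subseteq P$ and $\mathfrak B'$ an induced substructure of $\mathfrak B$.
- **(D2)** If $|H|<w$ and $y$ is marked, then $\mathcal D$ contains an extension by $y$.
- **(D3)** If $|H|<w$, then for every $S$ and every tuple $\bar a$ from $H$, $\mathcal D$ contains an extension by some $y$ in which $S(\bar a,y)$ holds.

Defenses are modeled on the adversary strategies of Pudlák (2000) and Atserias and Dalmau (2008). The marks are what allows them to cope with wide clauses.

For intuition, consider why the ordering principle has no defense with $w\ge2$. Holding $a$, pass to an element above $a$ that has a mark of least level, release $a$, and repeat. Each step loses a mark of that level, and (X2) forbids replacing it. Eventually the levels run out.

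### 3.2 Random Merging

Let $T$ be a finite set of names with positive weights summing to one. Choose $h:[n]\to T$ by drawing each $h(i)$ independently according to the weights. For a clause $C$ over $[n]$, let $h(C)$ be the set of literals obtained by applying $h$ to all names.

**Definition 6.** A set of literals over $T$ is *$\rho$-shifted outside* $E\subseteq T$ if the following holds. Suppose that it contains $\ell$, that $t\notin E$ is a name of $\ell$, and that $t'\notin E$ does not occur in $\ell$ and has at least $\rho$ times the weight of $t$. Then it also contains the literal $\ell[t\to t']$, in which every occurrence of $t$ is replaced by $t'$.

The next proof uses the standard amplification of a monotone property by independent copies (Bollobás & Thomason, 1987).

**Lemma 1.** *There is a constant $\alpha$ with the following property. Let $|T|\ge2$, let $\rho\ge|T|^\alpha$, and let $q$ be a positive integer. Let $\pi$ be a set of at most $\rho^{q/4}/10$ clauses over $[n]$. With probability at least $4/5$, for each $C\in\pi$ the set $h(C)$ is $\rho$-shifted outside some set of at most $kq$ names.*

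*Proof.* We may assume $q\le|T|$, as otherwise $T$ itself serves. Let $\Delta$ be the number of triples $(\ell,t,t')$ consisting of a literal over $T$ and two names. For large $\alpha$ we have $\Delta\le\rho^{1/4}$.

Let $t$ be a name of $\ell$, and let $K\subseteq T\setminus\{t\}$ contain the other names of $\ell$. Define the random variable
$$p(C,\ell,t,K)=\Pr\big[\ell\in h(C)\ \big|\ h^{-1}(u)\text{ for all }u\in K\big].$$
Under this conditioning, $h^{-1}(t)$ contains each remaining element of $[n]$ independently with some probability $r$. The event $\ell\in h(C)$ is a monotone property of this set.

Let $t'\notin K$ have at least $\rho$ times the weight of $t$. The event $\ell[t\to t']\in h(C)$ is the same property of $h^{-1}(t')$. That set has density at least $\rho r$, so it stochastically dominates a union of $\lfloor\rho\rfloor$ independent sets of density $r$. Hence, when $p(C,\ell,t,K)>\rho^{-1/2}$, the conditional probability that $\ell[t\to t']\notin h(C)$ is at most $\exp(-\sqrt\rho/2)$.

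There are at most $\rho^{|T|/4}\Delta2^{|T|}$ choices of $(C,\ell,t,t',K)$. So for large $\alpha$, with probability at least $9/10$, all of them satisfy
$$p(C,\ell,t,K)>\rho^{-1/2}\ \Longrightarrow\ \ell[t\to t']\in h(C).\tag{1}$$

Next fix $C$ and a sequence $(\ell_1,t_1),\dots,(\ell_q,t_q)$ in which $t_i$ occurs in $\ell_i$ and in no earlier literal. Let $K_i$ consist of the names of $\ell_1,\dots,\ell_i$ other than $t_i$. Let $G_i$ be the event that $\ell_i\in h(C)$ and $p(C,\ell_i,t_i,K_i)\le\rho^{-1/2}$.

The preimages of the names in $K_i$ determine $G_1,\dots,G_{i-1}$. Given those preimages, $G_i$ has probability at most $\rho^{-1/2}$. So all $q$ events occur with probability at most $\rho^{-q/2}$. The probability that this happens for some clause and some sequence is at most $|\pi|\Delta^q\rho^{-q/2}\le1/10$.

Suppose that it does not happen and that (1) holds. Given $C$, start with $E=\emptyset$. While some triple $(\ell,t,t')$ violates Definition 6, add the names of $\ell$ to $E$. By (1), the event $G_i$ holds for the $i$th pair $(\ell,t)$ chosen. The process therefore stops in fewer than $q$ steps. □

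## 4. Defenses and General Resolution

We now show that a defense with $w$ held elements forces refutations to have size $n^{\Omega(w)}$. Bounds of this form were obtained for relativized pigeonhole formulas by Atserias, Lauria, and Nordström (2016), using random restrictions. Here random merging takes their place.

Throughout this section $\beta$ is a sufficiently large constant, $\mathcal D$ is an $(L,w,z)$-defense of $\varphi$ with $w\ge\beta$, and $n\ge(Lwz)^{\beta L}$. We assume, for a contradiction, that $F_n$ has a refutation $\pi$ of size less than $n^{w/\beta}$.

### 4.1 The Merged Refutation

Set
$$q=\Big\lfloor\frac{w-6v-2}{3k}\Big\rfloor,\qquad e=kq,\qquad \mu=Le+k+1,\qquad \rho=n^{1/(2k+6)}.$$
The set $T$ is the disjoint union of a set $T_0$ of size $6v\mu$ and sets $V_1,\dots,V_L,W_0,\dots,W_{k-1}$, each of size
$$b=\mu\big(z+v'(|T_0|+3e)^k\big)+(L+3)e.$$
Names in $V_s$ have weight $\rho^{-2-s/L}$, and names in $W_i$ have weight $\rho^{-4-i}$. The names in $T_0$ share the remaining weight equally.

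We have $|T|\le(Lwz)^{O(1)}$. So for large $\beta$:

- $\rho^{1/L}\ge|T|^\alpha$ and $|\pi|\le\rho^{q/4}/10$;
- every name in $T_0$ has weight at least $1/\rho$;
- every name has weight at least $n^{-1/2}$, and $h$ is onto with probability at least $9/10$.

In the list $T_0,\ \bigcup_sV_s,\ W_0,\dots,W_{k-1}$, weights drop by a factor of at least $\rho$ from each set to the next.

Apply Lemma 1 with parameters $(\rho,q)$, and again with $(\rho^{1/L},Lq)$. Fix an onto map $h$ for which both conclusions hold. For $C\in\pi$, let $\mathrm{rec}(C)$ be the set of negations of the literals in $h(C)$. Then $\mathrm{rec}(C)$ is

- $\rho$-shifted outside a set $E_C$ with $|E_C|\le e$, and
- $\rho^{1/L}$-shifted outside a set $E'_C$ with $|E'_C|\le Le$.

For the empty clause we take both sets to be empty.

### 4.2 Configurations

A *basic literal* is a formula $\pm R(x,y)$ or $\pm R(x,x)$. The variables $x$ and $y$ may take equal values.

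**Lemma 2.** *Some state of $\mathcal D$ has a held set $A$, of size at most $6v$, with the following property. Let $(\mathfrak B,H,P)\in\mathcal D$ have $A\subseteq H$, the same predicates on $A$, and $|H|\le w-2$. Then every basic literal that holds for all values in $A$ holds for all values in $B$.*

*Proof.* Choose a state in which as many basic literals as possible are satisfied by held elements. By (D1), shrink its held set to a set $A$ of at most $6v$ elements that still satisfies each of them somewhere. Suppose that a basic literal held throughout $A$ and failed in $\mathfrak B$. At most two uses of (D2) would give a state whose held elements also satisfy its negation. This contradicts the choice of $A$. □

Fix this set $A$ and an element $a_0\in A$. Fix also a map from $T_0$ to $A$ that takes every value at least $\mu$ times.

**Definition 7.** A *configuration* consists of:

- a state $(\mathfrak B,H,P)\in\mathcal D$ with $A\subseteq H$ and the same predicates on $A$;
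- a map $g:T\to B$ that extends the fixed map on $T_0$;
- a set $Q$ of graph atoms over $T$.

We call $g(t)$ the *value* of $t$. An atom $R(t,t')$ is true in the configuration if $R(g(t),g(t'))$ holds in $\mathfrak B$. A graph atom is true if it belongs to $Q$.

The *target* of $S(\bar x,t)$ is $t$. Let $i(\bar x)$ be the number of positions of $\bar x$ whose names lie outside $T_0$.

**Definition 8.** Let $E\subseteq T$ with $|E|\le3e$. A configuration *fits* $E$ if:

- **(F1)** $H=g(E\cup T_0)$.
- **(F2)** Each mark $(y,s)$ has $\mu$ designated names in $V_s$ with value $y$, called its *markers*. Different marks have disjoint sets of markers.
- **(F3)** For each $S$ and each tuple $\bar x$ over $E\cup T_0$, the set $Q$ contains exactly $\mu$ atoms $S(\bar x,t)$, all with $t\in W_{i(\bar x)}$. It contains nothing else, and no two of its atoms have the same target.
- **(F4)** If $S(\bar x,t)\in Q$ and $t\in E$, then $S(g(\bar x),g(t))$ holds in $\mathfrak B$.
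- **(F5)** Every name outside $E\cup T_0$ that is not a marker has value $a_0$.

By (F1), $|H|\le3e+6v\le w-2$. So Lemma 2 applies to every configuration that fits some set.

**Lemma 3.** *Suppose that $\mathrm{rec}(C)$ is true in a configuration that fits a superset of $E_C$. Put $Z=E_C\cup T_0$.*

*(a) A predicate literal of $\mathrm{rec}(C)$ with no name in $Z$ is true in every configuration that fits some set.*

*(b) If $\psi(u,t)\in\mathrm{rec}(C)$ is a predicate literal with $u\in Z$ and $t\notin Z$, then $\psi(g(u),a_0)$ holds.*

*(c) Every positive graph literal of $\mathrm{rec}(C)$ has all its names in $Z$.*

*(d) If $\bar x$ has a name outside $Z$, and $t\in W_{i(\bar x)}\setminus E_C$ does not occur in $\bar x$, then $\neg S(\bar x,t)\notin\mathrm{rec}(C)$.*

*Proof.* Since $\mu>e+k$, a name outside $Z$ in a literal of $\mathrm{rec}(C)$ can be shifted to a name in $T_0$ with any prescribed value in $A$. The resulting literal is in $\mathrm{rec}(C)$, and so it is true.

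Shifting $t$ to a name with value $a_0$ proves (b). For (a), shift the names one after the other. The literal then holds for all values in $A$, and Lemma 2 applies.

For (c), suppose that the literal has a name outside $Z$, and shift that name to $T_0$. Both the old and the new atom belong to $Q$. Either the new atom has its target in $T_0$, or the two atoms have the same target. Each case contradicts (F3).

For (d), suppose that $\neg S(\bar x,t)\in\mathrm{rec}(C)$. Shift the names of $\bar x$ outside $Z$ to $T_0$. This gives $\neg S(\bar x',t)$, where $\bar x'$ is over $Z$ and $i(\bar x')<i(\bar x)$. By (F3), some atom $S(\bar x',t')\in Q$ has its target outside $E_C$ and outside this literal. As $t'\in W_{i(\bar x')}$, we can shift $t$ to $t'$. This puts a false literal in $\mathrm{rec}(C)$, a contradiction. □

### 4.3 Walking Through the Refutation

**Lemma 4.** *Suppose that $\mathrm{rec}(C)$ is true in a configuration that fits $E\supseteq E_C$, where $|E|<3e$. Then for every $t\in T$, it is true in a configuration that fits $E\cup\{t\}$.*

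*Proof.* If $t\in E\cup T_0$, nothing needs to change. Otherwise we make three changes.

1. If $t$ is a marker, extend the state by $g(t)$, using (D2). If $t$ is the target of $S(\bar x,t)\in Q$, use (D3) to extend the state by some $y$ with $S(g(\bar x),y)$, and give $t$ the value $y$. In the remaining case, $g(t)=a_0$ is already held.
2. For each new mark $(y,s)$, choose $\mu$ names in $V_s$ that are not markers and lie outside $E\cup\{t\}\cup E'_C$. Make them its markers, with value $y$.
3. For each $S$ and each tuple $\bar x$ over $E\cup\{t\}\cup T_0$ that contains $t$, add $\mu$ atoms $S(\bar x,t')$ to $Q$. Use targets $t'\in W_{i(\bar x)}\setminus(E\cup\{t\})$ that are not yet targets.

The choice of $b$ leaves enough names for these steps, and the result fits $E\cup\{t\}$. By Lemma 3(d), the graph literals of $\mathrm{rec}(C)$ remain true.

Consider a predicate literal of $\mathrm{rec}(C)$ with a name $t_1$ whose value has changed. Then $t_1\notin E_C\cup T_0$. By Lemma 3(a), we may assume that the literal is $\psi(u,t_1)$ with $u\in E_C\cup T_0$. The value of $u$ is unchanged and was already held. Suppose that the literal has become false, so that the new value of $t_1$ lies in $X=(g(u),\neg\psi)$.

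If $t_1$ is the target $t$, then $X$ contains an old mark by (X1). One of its markers $t'$ lies outside $E_C\cup\{u\}$, and has at least $\rho$ times the weight of $t_1$.

If $t_1$ is a new marker in $V_s$, then $t_1\notin E'_C$, and $X$ contains an old mark of level less than $s$ by (X2). One of its markers $t'$ lies outside $E'_C\cup\{u\}$, and has at least $\rho^{1/L}$ times the weight of $t_1$.

In both cases, shifting gives $\psi(u,t')\in\mathrm{rec}(C)$. This literal was false in the old configuration, a contradiction. □

**Lemma 5.** *If $\mathrm{rec}(C)$ is true in a configuration that fits a superset of $E_C$, then it is true in one that fits $E_C$.*

*Proof.* Put $Z=E_C\cup T_0$, and use (D1) to shrink the held set to $g(Z)$. Markers of deleted marks cease to be markers. Remove from $Q$ the atoms $S(\bar x,t)$ with $\bar x$ not over $Z$. Give the value $a_0$ to every name outside $Z$ that is not a marker.

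The result fits $E_C$. The graph literals of $\mathrm{rec}(C)$ remain true by Lemma 3(c), and its predicate literals by Lemma 3(a) and (b). □

These two lemmas let us carry a falsifying assignment from the empty clause back to an initial clause.

**Theorem 1.** *There is a constant $\beta$, depending only on the signature, such that the following holds. If a description $\varphi$ has an $(L,w,z)$-defense with $w\ge\beta$, then $\mathcal C_{\mathsf{RES}}(F_n(\varphi))\ge n^{w/\beta}$ for all $n\ge(Lwz)^{\beta L}$.*

*Proof.* Let $\pi$ be as above. We maintain a clause $C\in\pi$ and a configuration that fits $E_C$ and makes $\mathrm{rec}(C)$ true. We start with the empty clause and the state of Lemma 2, choosing markers and targets arbitrarily.

Suppose that $C$ is the resolvent of $C_0$ and $C_1$. By Lemma 4, we can fit $E_C\cup E_{C_0}\cup E_{C_1}$ while keeping $\mathrm{rec}(C)$ true. Composed with $h$, this configuration gives a total assignment that falsifies $C$. It therefore falsifies some $C_j$. We apply Lemma 5 to $C_j$ and continue from there.

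Eventually $C$ is an initial clause. Suppose that it is an instance of an axiom. Its graph atoms occur positively in $\mathrm{rec}(C)$, so their images hold in $\mathfrak B$ by Lemma 3(c), (F3) and (F4). Its predicate literals are false in $\mathfrak B$. So $\mathfrak B$ violates the axiom, which is impossible.

Suppose instead that $C$ is a totality clause. Since $h$ is onto, there are $S$ and $\bar x$ such that $\neg S(\bar x,t)\in\mathrm{rec}(C)$ for all $t\in T$. If $\bar x$ is over $E_C\cup T_0$, this contradicts (F3). Otherwise it contradicts Lemma 3(d). □

## 5. Clause Learning and Descriptions without Order

For an exponential lower bound we need defenses with a constant number of levels and polynomially many marks. We construct them from any model whose predicates contain no long orders.

**Definition 9.** A *half graph* of length $d$ in a predicate $R$ consists of elements $a_1,\dots,a_d$ and $b_1,\dots,b_d$ such that $R(a_i,b_j)$ holds exactly when $i\le j$. A model is *predicate-stable* if the half graphs in its predicates have bounded length.

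This condition says nothing about the function symbols. It is satisfied by unary predicates, equivalence relations, graphs of functions, and graphs that omit a fixed complete bipartite subgraph. It also holds for relations definable in any stable structure, such as the field of complex numbers.

Fix a predicate-stable model $M$ of $\varphi$. In this section all neighborhoods are taken in $M$.

### 5.1 Ladders and Virtual Elements

A *ladder* of length $s\ge0$ is a list $(X_1,\dots,X_s;y_1,\dots,y_s)$ of neighborhoods and elements such that $y_j\in X_i$ exactly when $i\le j$.

A long ladder has a long subladder that uses a single formula $\psi$. After reversing or shifting indices, this gives a long half graph. We can therefore fix $d$ such that $M$ has no ladder of length $d$. We use the following standard consequence.

**Proposition 1 (Shelah; see Hodges, 1993, Lemma 6.7.9).** *There is a number $D$, depending only on $d$, with the following property. Label the internal nodes of a complete binary tree of depth $D$ by neighborhoods. Let a left turn require membership in the label and a right turn require non-membership. Then on some branch no element of $M$ meets all the requirements.*

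Fix $w$, and put $r=4vw+d+D$.

**Definition 10.** A *virtual element* $p$ is a choice of one neighborhood from each complementary pair, such that any $r$ or fewer of the chosen neighborhoods have a common element in $M$. We say that $p$ lies in the chosen neighborhoods.

A ladder *covers* $p$ if $p$ lies in all its neighborhoods. A set of ladders covers $X$ if each virtual element lying in $X$ is covered by one of them.

Every element of $M$ determines a virtual element. The additional virtual elements force minimal covers to be small. The proof uses the good sets of Malliaris and Shelah (2014). The idea of treating their majority votes as new elements appears in Malliaris and Moran (2022).

**Lemma 6.** *If finitely many ladders cover $X$, then at most $(2r)^D$ of them do.*

*Proof.* Take a minimal subcover $Y_1,\dots,Y_N$, and assume $N\ge1$. For each $i$, choose a virtual element $p_i$ in $X$ that only $Y_i$ covers.

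Call a nonempty set $I\subseteq[N]$ *good* if, for every neighborhood, either it or its complement contains fewer than $|I|/(2r)$ of the $p_i$ with $i\in I$. A set that is not good is split by some neighborhood into two parts, each with at least a $1/(2r)$ fraction of its members.

Starting from $[N]$, this splitting cannot reach depth $D$ on every branch. If it did, the requirements of each branch would be met by a virtual element. Since $r\ge D$, they would be met by an element of $M$, contrary to Proposition 1. So there is a good set $I$ with $|I|\ge N/(2r)^D$.

Let $p$ choose from each complementary pair as the majority of the $p_i$, $i\in I$, do. Any $r$ choices of $p$ are shared by more than half of these $p_i$, and so have a common element in $M$. Thus $p$ is a virtual element.

Since $p$ lies in $X$, some $Y_j$ covers it. This ladder has fewer than $r$ neighborhoods, so it covers more than half of the $p_i$ with $i\in I$. But it covers only $p_j$ among $p_1,\dots,p_N$. Hence $|I|=1$ and $N\le(2r)^D$. □

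### 5.2 The Defense

The *marks of a ladder* are $(y_1,1),\dots,(y_s,s)$.

**Lemma 7.** *The description $\varphi$ has a $(d,w,z)$-defense with $z=4vw\,(1+d(2r)^D)$.*

*Proof.* A *certificate* for a nonempty neighborhood $X$ consists of:

- a number $\lambda(X)\in[d-1]$;
- a mark in $X$ of level at most $\lambda(X)$, called its *own mark*;
- at most $(2r)^D$ ladders of length $\lambda(X)$ that cover $X$.

Take a nonempty set $H$ of at most $w$ elements, with a certificate for each of their nonempty neighborhoods. Let $P$ consist of the own marks and the marks of all the ladders. Let $\mathfrak B$ be the substructure of $M$ induced by the held and marked elements. We let $\mathcal D$ consist of all states obtained in this way. They have at most $z$ marks, and (D1) holds by discarding certificates.

We show how to add a certificate for a nonempty $X$ to a collection of at most $4vw$ certificates. Call a mark *present* if it occurs in the collection. Let $U_s$ be the union of the certified neighborhoods $X'$ with $\lambda(X')\ge s$. Let $s\ge1$ be least such that $X$ contains a present mark of level at most $s$, or an element outside $U_s$. Since $U_d=\emptyset$, we have $s\le d$.

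First, $X$ is covered by finitely many ladders of length $s-1$ whose marks are present. For $s=1$, the empty ladder suffices. For $s>1$, minimality gives $X\subseteq U_{s-1}$. Since $r>4vw$, each virtual element in $X$ lies in one of the neighborhoods forming $U_{s-1}$. So we can take the initial segments of length $s-1$ of their ladders.

For each ladder $(X_1,\dots,X_{s-1};y_1,\dots,y_{s-1})$ of this cover, consider the set
$$(X_1\cap\dots\cap X_{s-1}\cap X)\setminus U_s.$$
If it has an element $y$, append $X$ and $y$ to the ladder. The result is again a ladder, because $X$ contains no present mark of level less than $s$ and so contains none of $y_1,\dots,y_{s-1}$. If the set is empty, then, since $r\ge4vw+d$, every virtual element in $X_1,\dots,X_{s-1}$ and $X$ lies in one of the neighborhoods forming $U_s$.

Consequently $X$ is covered by the new ladders together with the initial segments of length $s$ of the ladders of the neighborhoods forming $U_s$. This cover is nonempty and consists of ladders of length $s$, so $s<d$.

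Put $\lambda(X)=s$, and reduce the cover by Lemma 6. As own mark take a present mark in $X$ of level at most $s$ if there is one, and otherwise $(y,s)$ for some $y\in X\setminus U_s$. Every mark of this certificate is either present or has the form $(y,s)$ with $y\notin U_s$.

To hold a further element of $M$, we add certificates for its nonempty neighborhoods one at a time. Starting from the empty collection, this shows that $\mathcal D$ is nonempty.

Starting from a state, it gives an extension. Condition (X1) holds because each old nonempty neighborhood has its own mark. For (X2), suppose that an old neighborhood $X'$ contains a new mark $(y,s)$. Since $y\notin U_s$, we have $\lambda(X')<s$, so the own mark of $X'$ has level less than $s$. Hence (D2) holds, and (D3) holds because the graph symbols are total in $M$. □

Together with Theorem 1, this gives our exponential lower bound.

**Theorem 2.** *Let $\varphi$ be a description as in Definition 1. If $\varphi$ has a predicate-stable model, then there is $\varepsilon>0$ such that $\mathcal C_{\mathsf{RES}}(F_n(\varphi))\ge2^{n^\varepsilon}$ for all large $n$.*

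*Proof.* Let $\varepsilon=1/(\beta d(D+5))$ and $w=\lceil n^\varepsilon\rceil$. For large $n$, the defense of Lemma 7 satisfies $dwz\le w^{D+4}$, and therefore $(dwz)^{\beta d}\le n$. Theorem 1 gives the bound $n^{w/\beta}\ge2^{n^\varepsilon}$. □

A description with no model at all has tree-like refutations of polynomial size (Riis, 2001). This yields a dichotomy.

**Corollary 1.** *Suppose that a description has no finite model, and that its axioms exclude half graphs of some fixed length in every predicate. Then either DPLL has polynomial size refutations of its formulas, or all their resolution refutations have size $2^{n^{\Omega(1)}}$.*

## 6. From Analysis to a Branching Sequence

By Theorem 1, a description with polynomial size refutations has no defense with many held elements, whatever the number of levels. We now construct a sequence whose failure on a single formula would produce such a defense.

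### 6.1 Automatic Sequence Generation

A *record* is a consistent set of literals. A *predicate prefix* is a set $\{\psi(a,j):j\le t\}$, with $\psi$ as in Section 3.1. A *graph prefix* is a set $\{\neg S(\bar a,j):j\le t\}$. In both cases $0\le t\le n$.

**Definition 11.** The family $\mathcal K_w(n)$ consists of the records that are unions of:

- a set of literals involving at most $5vw$ names in total;
- at most $4vw$ predicate prefixes;
- at most one graph prefix.

There are at most $2^{O(w^k)}n^{O(w)}$ such records, and they are easy to list. Let $N$ be the number of variables of $F_n$. Let $J_w$ be the number of pairs $(K,\ell)$ with $K\in\mathcal K_w(n)$ and $\ell\in K$.

```
Input  : a signature and a number n
Output : the branching sequence σ_n

for w = 1, 2, 3, ... do                          // stage w
    repeat (N+1)·J_w + 1 times                   // a pass
        foreach K in K_w(n) and ℓ in K do        // a block
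            Output the negations of the literals of K \ {ℓ}
            Output the negation of ℓ
            Output a restart mark
```

Algorithm 1: generating the universal branching sequence

The sequence is produced on demand. Its first $w$ stages have length $2^{O(w^k)}n^{O(w)}$, and can be generated within a time bound of the same form.

### 6.2 Correctness and Complexity

Given a set $\Gamma$ of clauses, call a record *alive* if unit propagation from it yields no conflict, and *dead* otherwise. Subsets of alive records are alive.

**Definition 12.** The set $\Gamma$ is *$w$-saturated* if, for each dead $K\in\mathcal K_w(n)$ and each $\ell\in K$, unit propagation from $K\setminus\{\ell\}$ yields a conflict or yields $\neg\ell$.

The next lemma is the absorption argument of Pipatsrisawat and Darwiche (2011) and Atserias et al. (2011), applied to our records.

**Lemma 8.** *Suppose that a solver following $\sigma_n$ on $F_n$ has not stopped by the end of stage $w$. Then at some point its set of known clauses is $w$-saturated and the empty record is alive.*

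*Proof.* Give each pair $(K,\ell)$ a score. It is the number of variables assigned by unit propagation from $K\setminus\{\ell\}$, or $N+1$ if there is a conflict. Scores never decrease, so there are at most $(N+1)J_w$ increases in all. Hence during some pass of stage $w$ no score changes.

The empty record is alive at the start of this pass, as otherwise the solver would stop. Suppose that $(K,\ell)$ violates saturation at that point. Then propagation from $K\setminus\{\ell\}$ ends without conflict in an assignment $\tau$ that does not contain $\neg\ell$. Nor does $\tau$ contain $\ell$, since $K$ is dead. Because the score does not change, propagation gives the same $\tau$ throughout the pass.

In the block for $(K,\ell)$, the solver therefore reaches $\tau$, sets $\ell$ to true by a decision, and meets a conflict. All but one of the literals of the learned clause are false under $\tau$, and the remaining one is unassigned in $\tau$. So the score of $(K,\ell)$ increases, a contradiction. □

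**Lemma 9.** *If $\Gamma\supseteq F_m(\varphi)$ is $w$-saturated and the empty record is alive, then $\varphi$ has an $(m,w,4vw)$-defense.*

*Proof.* Suppose that $K$ is alive, and that $K\cup\{x\}$ and $K\cup\{\neg x\}$ both belong to $\mathcal K_w(m)$. Then one of them is alive. Otherwise saturation would make propagation from $K$ yield both $\neg x$ and $x$.

To *settle* a variable is to add it to the current record with a sign that keeps the record alive. If the variable is already there, we leave it unchanged. All the records used below belong to $\mathcal K_w(m)$, so settling is always possible.

A *position* consists of:

- a nonempty set $H\subseteq[m]$ of at most $w$ names;
- a value $f(X)\in[m]\cup\{\infty\}$ for each neighborhood $X$ of an element of $H$;
- a structure $\mathfrak B$ whose universe $B$ consists of $H$ and the finite values of $f$, and in which $f(X)\in X$ whenever $f(X)$ is finite.

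The record of a position contains the predicate literals and the graph atoms that are true in $\mathfrak B$. For each such neighborhood $X=(a,\psi)$, it also contains the prefix $\{\neg\psi(a,j):j<f(X)\}$. Thus it says that $f(X)$ is the first member of $X$.

To each position with an alive record associate the state $(\mathfrak B,H,P)$, where
$$P=\{(f(X),f(X)):f(X)\ne\infty\}.$$
The level of a mark is simply its name. The structure $\mathfrak B$ satisfies the axioms, since otherwise the record would falsify a clause of $F_m$. Let $\mathcal D$ be the set of these states. Restricting $f$ and $\mathfrak B$ gives (D1).

If $|H|<w$, we can add a name $y\notin H$ to $H$ as follows. First settle all predicate variables on $B\cup\{y\}$. Then, for each neighborhood $X=(y,\psi)$, settle $\psi(y,1),\psi(y,2),\dots$ until one becomes true. If $\psi(y,j)$ is the first, put $f(X)=j$, add $j$ to the universe, and settle the predicate variables on the enlarged universe. If none becomes true, put $f(X)=\infty$. Applied to the empty record and $y=1$, this procedure shows that $\mathcal D$ is nonempty.

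Applied to a position, it gives an extension. Indeed, suppose that an old neighborhood $X$ has a member $j$ in the new structure. The new record is consistent, so $f(X)\le j$, which gives (X1). If $(j,j)$ is a new mark, then $j\ne f(X)$, so $f(X)<j$, which gives (X2). The same reasoning shows that a state extends itself by any element that it already holds. This proves (D2).

For (D3), first settle $S(\bar a,1),S(\bar a,2),\dots$ until some $S(\bar a,y)$ becomes true. This must happen, since an alive record cannot falsify a totality clause. Drop the negative graph literals, keep $S(\bar a,y)$, and add $y$ to $H$ as above if it is not already held. □

Combining Lemmas 8 and 9 with Theorem 1 gives our main result.

**Theorem 3.** *For each signature there is a constant $\kappa$ with the following property. Let $\varphi$ be a description as in Definition 1, and let $c\ge1$. Suppose that $\mathcal C_{\mathsf{RES}}(F_n(\varphi))\le n^c$ for infinitely many $n$. Then, for every $n$, any solver as in Section 2.2 that follows $\sigma_n$ refutes $F_n(\varphi)$ after reading $O(n^{\kappa c})$ entries. The implied constant depends only on $c$ and the signature.*

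*Proof.* The hypothesis implies that every $F_m$ is unsatisfiable. Put $w=\lceil\beta c\rceil+1$, and suppose that on some $F_m$ a solver has not stopped by the end of stage $w$.

By Lemmas 8 and 9, $\varphi$ has an $(m,w,4vw)$-defense. Theorem 1 then gives
$$\mathcal C_{\mathsf{RES}}(F_n)\ge n^{w/\beta}>n^c\qquad\text{for all }n\ge(4vmw^2)^{\beta m}.$$
This contradicts the hypothesis. So on every $F_n$ the solver stops within the first $w$ stages, whose length is $2^{O(w^k)}n^{O(w)}$. □

With the usual conflict analysis, a run with $s$ decisions yields a resolution refutation of size $O(N(s+1))$ (Beame et al., 2004), and here $N=O(n^k)$. The theorem therefore also compares $\sigma_n$ with sequences designed for a particular description.

**Corollary 2.** *If some choice of decisions and restarts lets clause learning refute the formulas of a description in polynomial time, then a 1UIP solver that follows $\sigma_n$ and keeps its learned clauses also refutes them in polynomial time.*

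**Remark.** The proof of Theorem 3 gives a meaning to unsuccessful runs. One run that completes a stage $w\ge\beta$ without stopping, on a single formula $F_m$, proves the resolution lower bound $n^{w/\beta}$ for all sufficiently large members of the family.

## 7. Conclusion

For equality-free descriptions with unary and binary predicates, polynomial size resolution proofs can be found whenever they exist, and ordinary clause learning with restarts finds them. It is enough to branch on a few elements at a time and on initial segments of their neighborhoods. Within this class, learning can turn an exponential problem for DPLL into a polynomial one only if every model has a predicate with arbitrarily long half graphs. This helps explain why $GT_n$ has been such a useful test case.

The results have definite limits. Theorem 3 concerns a fixed description as $n$ grows, and gives no comparable guarantee when the shortest refutations are superpolynomial. Its constants are large, and we make no claim that Algorithm 1 is practical as it stands. The merging argument needs the absence of equality and of uniqueness clauses, and Lemmas 3 to 5 use the bound on the arity of predicates.

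Several questions remain. Does Theorem 2 hold with equality, or for stable predicates of any arity? Can quasi-polynomial size refutations of descriptions be found in quasi-polynomial time? Finally, could a solver choose the useful prefixes adaptively, and so keep the guarantee of Theorem 3 without enumerating them all?
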